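# Sharp Thresholds for Reconstructing Uniform Spherical Data from Noisy Averaged Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated protocols often let a client describe its data by an average of random features. In federated domain adaptation, this message has been argued to be private because the equations that link it to the data have many solutions.

Non-uniqueness, however, does not exclude approximate reconstruction, and it does not say how long the message can safely be.

In this paper, we determine that length for a computationally unbounded attacker. The data are $n$ independent uniform points on the unit sphere of $\mathbb R^p$. The message consists of $2N$ averaged random Fourier features of fixed bandwidth, with Gaussian noise of any fixed relative level. We let $p\to\infty$ with $2N/(np)\to\alpha$ and $p^{r-2}\ll n\ll p^{r-1}/\log p$ for an integer $r\ge2$. A scalar variational formula gives the mutual information and, for all but countably many $\alpha$, the optimal reconstruction accuracy. For $n\gg p$, the transition becomes all-or-nothing at $2N=np$ as the noise level tends to zero. For $n\ll p$, wide kernels and small noise, reconstruction starts with fewer equations than unknowns. The formula also covers two-layer networks of width proportional to the input dimension, with a smooth bounded odd activation and equal output weights.

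**Index Terms.** Random features, federated domain adaptation, data reconstruction, phase transition, mutual information.

## I. Introduction

In federated learning, clients keep their records and exchange summaries of them. The protection that this offers depends on what can be recovered from a summary.

The FedRF-TCA protocol of Feng et al. [1] uses a particularly simple one. A client with $n$ records in $\mathbb R^p$ evaluates a cosine and a sine at $N$ random frequencies [2] and transmits the average $\boldsymbol\Sigma\boldsymbol\ell\in\mathbb R^{2N}$ over its records. Remark 2 of [1] argues that such features hide the records, because the feature map is periodic and its inversion has no unique solution.

The message imposes $2N$ equations on about $np$ unknowns. Even when there are many solutions, most of them could lie close to the true data. We therefore ask at which length the message begins to reveal the records, and how accurately it reveals them.

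This is also a problem about neural networks. If the frequencies are read as inputs and the records as hidden weights, the message is a training set labelled by a two-layer network of width $n$. The relevant regime has growing width and a sample size proportional to the number of weights. Apart from quadratic activations, we know of no complete proof of the exact asymptotics in that regime.

### A. Our Approach and Contribution

We show that random features can be exchanged for white-noise observations of the kernel mean embedding. The exchange is governed by a Hamilton–Jacobi equation. We then show that, in white noise, the $n$ records do not interfere with each other to leading order.

All results concern uniform spherical data in the regime of Definition 2, and attackers with unlimited computation. The contributions are as follows.

1. **Exact information content.** For each fixed positive noise level, we compute the limiting mutual information between data and message (Theorem 1). The result holds for general smooth bounded activations.
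2. **Exact reconstruction accuracy.** For Fourier features, below an explicit threshold, no list of $e^{o(p)}$ guesses correlates with a positive fraction of the records. Above it, almost all records can be recovered with an explicit cosine, which is optimal (Theorem 2). The exact cosine is obtained for all but countably many $\alpha$.
3. **A test of the counting argument.** As the noise level tends to zero, the threshold tends to $2N=np$ when $n\gg p$. It falls below $2N=0.92\,np$ when $n\ll p$ and the bandwidth is large (Corollary 2).

### B. Notations and Organization of the Paper

Data vectors and matrices are bold. The symbol $\|\cdot\|$ denotes a Hilbert norm, which for matrices is the Frobenius norm, and $\|\cdot\|_2$ is the operator norm. Logarithms are natural. Limits are taken as $p\to\infty$, and $a\ll b$ means $a=o(b)$. Constants $C$ may depend on all fixed parameters. We set $M=np$ and $\operatorname{mmse}(F\mid\mathcal O)=\mathbb E\|F-\mathbb E[F\mid\mathcal O]\|^2$.

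Section II reviews earlier work and defines the model. Section III computes the information in the message, and Section IV derives the reconstruction threshold. The longer proofs are in the appendices.

## II. Previous Efforts and Preliminaries

### A. Review of Previous Efforts

*1) Averaged features and privacy.* Compressive learning recovers $n$ separated centroids from about $n^2p$ weighted Fourier moments, up to logarithms [3]. For exact data, $2np+1$ generic analytic moments are injective on $n$-point multisets [4]. The scale $np$ also appears in reconstruction from trained random features models [5], and [6] finds a transition for reconstructing one record under differential privacy. Leakage from averages is bounded through mutual information in [7]. It is characterized through membership inference, for independent coordinates, in [8]. These works do not give the constant in the threshold or the optimal accuracy for our problem.

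*2) Two-layer networks.* The transition at which a learner starts to identify individual hidden units was predicted by statistical physics [9]. Table I lists rigorous results. For width proportional to dimension, formulas of the type proved here were derived by the replica method [14] and by leave-one-out arguments [15]. The form of our potential is thus anticipated by that literature. Our contribution is its proof, at polynomial widths, and its consequence for reconstruction.

**Table I.** Rigorous asymptotics for two-layer teachers. Priors and noise models vary between rows.

| Work | Width $n$ | Samples $N$ | Activation |
|---|---|---|---|
| [10] | $1$ | $\asymp np$ | general |
| [11] | fixed | $\asymp np$ | general |
| [12] | growing | $\ll np$ | smooth |
| [13] | $\asymp p$ | $\asymp np$ | quadratic |
| Theorem 1 | growing, as in Definition 2 | $\asymp np$ | smooth, bounded |

*3) Spiked tensors and proof techniques.* The rank-one tensor model is solved in [16], [17]. A fixed number of spikes is treated in [18], and matrices of slowly growing rank in [19]. Lemma 1 allows polynomially many spikes. We use Mourrat's Hamilton–Jacobi viewpoint [20]. We add one measurement at a time and apply a conditional central limit theorem, as Reeves and Pfister did for linear models [21]. Reducing sensing to denoising is also central to [13].

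### B. Averaged Random Features

**Definition 1** (Observation model). Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ have independent columns, uniform on the unit sphere of $\mathbb R^p$. Fix $\gamma>0$ and $\phi=(\phi_1,\dots,\phi_d)$ with $d\in\{1,2\}$. Each $\phi_j:\mathbb R\to\mathbb R$ is nonconstant, smooth and bounded, with bounded derivatives of every order. If $d=2$, then $\phi_1$ is even and $\phi_2$ is odd. The attacker knows the model and observes $\mathbf Y=(\mathbf w_a,\mathbf y_a)_{a\le N}$, where

$$\mathbf y_a=\frac1{\sqrt n}\sum_{i=1}^n\phi(\mathbf w_a^{\mathsf T}\mathbf x_i)+\sqrt\gamma\,\mathbf z_a. \tag{1}$$

The vectors $\mathbf w_a\sim\mathcal N(0,\mathbf I_p)$ and $\mathbf z_a\sim\mathcal N(0,\mathbf I_d)$ are independent of each other and of $\mathbf X$.

For unit vectors, the Hermite expansion gives

$$\mathbb E_{\mathbf w}\,\phi_j(\mathbf w^{\mathsf T}\mathbf x)\phi_j(\mathbf w^{\mathsf T}\mathbf x')=\sum_{k\ge0}\kappa_{jk}(\mathbf x^{\mathsf T}\mathbf x')^k,\qquad \kappa_{jk}\ge0.$$

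Infinitely many $\kappa_{jk}$ are positive, since $\phi_j$ is not a polynomial.

*Fourier features* of bandwidth $\sigma$ correspond to $\phi(t)=\sqrt2(\cos(t/\sigma),\sin(t/\sigma))$. Then (1) is $\sqrt{2nN}\,\boldsymbol\Sigma\boldsymbol\ell$ plus noise, so $\gamma$ measures the noise against the sampling fluctuation of the message. Here $\kappa_{jk}=2e^{-1/\sigma^2}\sigma^{-2k}/k!$ when $k$ has the parity of $\phi_j$, and $\kappa_{jk}=0$ otherwise.

**Definition 2** (Regime). We assume that $n\to\infty$, that $dN/(np)\to\alpha\in(0,\infty)$, and that for some integer $r\ge2$:

1. $n\log p\ll p^{r-1}$;
2. for each $1\le k<r$, either $p^{k-1}\ll n$ or $\kappa_{jk}=0$ for all $j$.

For Fourier features this means $p^{r-2}\ll n\ll p^{r-1}/\log p$. It includes $n\asymp p^\beta$ for every non-integer $\beta>0$, with $r=\lceil\beta\rceil+1$.

Up to a known mean, (1) consists of noisy evaluations of

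$$f_j(\mathbf w)=\frac1{\sqrt n}\sum_i\Big(\phi_j(\mathbf w^{\mathsf T}\mathbf x_i)-\mathbb E_{\mathbf x}\phi_j(\mathbf w^{\mathsf T}\mathbf x)\Big).$$

We view $f_j$ as an element of $L^2(\mathcal N(0,\mathbf I_p))$. It has mean zero in $\mathbf w$ for every $\mathbf X$.

### C. Gaussian Channels and Spherical Harmonics

For a bounded Hilbert-valued function $F$ of $\mathbf X$, let $G_s(F)=\sqrt{Ms}\,F+Z$, where $Z$ is fresh standard white noise. Two such channels with parameters $s,s'$ are equivalent to one with parameter $s+s'$.

Given any other observation $\mathcal O$, let $m(s)=\operatorname{mmse}(F\mid\mathcal O,G_s(F))$, and let $\Gamma_s$ be the corresponding conditional covariance. The I-MMSE identities [22], [23] state that

$$\frac{\mathrm d}{\mathrm ds}\frac{I(\mathbf X;G_s(F)\mid\mathcal O)}M=\frac{m(s)}2,\qquad m'(s)=-M\,\mathbb E\|\Gamma_s\|^2. \tag{2}$$

In particular, the information is concave in $s$, and

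$$\frac s2\,m(s)\le\frac{I(\mathbf X;G_s(F)\mid\mathcal O)}M\le\frac s2\,m(0). \tag{3}$$

A *posterior sample* $\mathbf X'$ is a conditionally independent copy of $\mathbf X$ given the observations. It has the same joint law with them as $\mathbf X$.

Let $P_k$ be the Gegenbauer polynomial of the sphere, normalized by $P_k(1)=1$. Then $P_k(\mathbf x^{\mathsf T}\mathbf x')=\langle\Psi_k(\mathbf x),\Psi_k(\mathbf x')\rangle$, where $\Psi_k$ has at most $p^k$ coordinates and is centered for $k\ge1$. Put $S_k=\sum_i\Psi_k(\mathbf x_i)$, so that $\mathbb E\|S_k\|^2=n$ for $k\ge1$.

Laplace's formula reads $P_k(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,u)^k$, with $u$ a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. It gives

$$|P_k(t)-t^k|\le C_k\sum_{1\le l\le k/2}p^{-l}|t|^{k-2l},\qquad \mathbb EP_k(\mathbf x_1^{\mathsf T}\mathbf x_2)^2\le C_kp^{-k}. \tag{4}$$

The positive definite function $t^k$ is a convex combination of $P_0,\dots,P_k$, and its weight on $P_k$ tends to one. Hence a linear isometry identifies

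$$f_j\ \cong\ \Big(\sqrt{\kappa_{jk}^{(p)}/n}\;S_k\Big)_{k\ge1},\qquad \sum_{k\ge1}\big|\kappa_{jk}^{(p)}-\kappa_{jk}\big|\to0. \tag{5}$$

## III. The Information in an Averaged Message

### A. A Variational Formula

For $q\in[0,1)$ and $\mathbf v\in[0,\infty)^d$, define

$$c(q)=-\frac{q+\log(1-q)}2,\qquad v_j(q)=\sum_{k\ge r}\kappa_{jk}(1-q^k),\qquad h(\mathbf v)=\frac12\sum_{j=1}^d\log\Big(1+\frac{v_j}\gamma\Big),$$

and set

$$\Phi(q)=c(q)+\frac\alpha d\,h(\mathbf v(q)). \tag{6}$$

**Theorem 1** (Information and prediction error). *Under Definitions 1 and 2,*

$$\frac{I(\mathbf X;\mathbf Y)}{np}\to\min_{0\le q<1}\Phi(q).$$

*If the minimizer $q^*$ is unique, then $\operatorname{mmse}(f_j\mid\mathbf Y)\to v_j(q^*)$ for each $j$.*

**Remark 1** (Uniqueness). The function $h(\mathbf v(q))$ is strictly decreasing. Adding the two optimality inequalities shows that, for $\alpha<\alpha'$, every minimizer at $\alpha$ is at most every minimizer at $\alpha'$. The minimizer is therefore unique for all but countably many $\alpha$.

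**Remark 2** (Networks of proportional width). If $d=1$ and $\phi$ is odd, for example $\tanh$, then $\kappa_{12}=0$. Definition 2 then holds with $r=3$ throughout $1\ll n\ll p^2/\log p$. This includes $n\asymp p$ and $N\asymp p^2$, the scaling of [14]. The quantity $\operatorname{mmse}(f_1\mid\mathbf Y)$ is the Bayes-optimal excess test error for learning the network (1).

### B. Proof of the Formula

A *probe* is one of the following functions $F$ of $\mathbf X$, with its associated $v_F$:

- $F=\mathbf X/\sqrt n$, with $v_F(q)=1-q$;
- $F=S_k/\sqrt n$ for a fixed $k\ge r$, with $v_F(q)=1-q^k$;
- $F=f_j$, with $v_F=v_j$.

Both lemmas below assume Definitions 1 and 2. They are proved in Appendices B and C.

**Lemma 1** (Records do not interfere). *For finitely many probes and fixed $\delta_F\ge0$,*

$$\frac1M I\big(\mathbf X;(G_{\delta_F}(F))_F\big)\to\min_q\Big[c(q)+\frac12\sum_F\delta_Fv_F(q)\Big].$$

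Fix a probe $F$ and $\delta\ge0$. Let $\mathbf Y_l$ contain the first $l$ observations of the form (1). For $\mathbf s\in[0,\infty)^d$, define

$$u_p(l/M,\mathbf s)=\frac1MI\big(\mathbf X;\mathbf Y_l,G_\delta(F),(G_{s_j}(f_j))_{j\le d}\big),$$

and interpolate linearly in the first variable $t$.

**Lemma 2** (The value of one more feature). *On every bounded subset of $[0,\infty)^{1+d}$, we have $\partial_tu_p-h(2\nabla_{\mathbf s}u_p)\to0$ in $L^1$.*

*Proof of Theorem 1.* Lemma 1 gives the limit of $u_p(0,\cdot)$, and Lemma 2 gives its evolution. Apply Lemma 7 of Appendix A with $c+\delta v_F/2$ in place of $c$. At $t=\alpha/d$ and $\mathbf s=0$, it yields

$$\frac1MI(\mathbf X;\mathbf Y,G_\delta(F))\to\Lambda_F(\delta):=\min_q\Big[\Phi(q)+\frac\delta2v_F(q)\Big]. \tag{7}$$

Taking $\delta=0$ proves the first claim.

*Lower bound on the error.* Let $J$ be any side information and $G=G_\delta(F)$. The chain rule gives $I(\mathbf X;G\mid\mathbf Y,J)\ge I(\mathbf X;G\mid\mathbf Y)-I(\mathbf X;J\mid\mathbf Y)$. By (3) and (7),

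$$\operatorname{mmse}(F\mid\mathbf Y,J)\ge\frac2\delta\Big(\Lambda_F(\delta)-\Lambda_F(0)-\frac{I(\mathbf X;J\mid\mathbf Y)}M\Big)-o(1). \tag{8}$$

If $q_\delta$ attains $\Lambda_F(\delta)$, then $\Lambda_F(\delta)-\Lambda_F(0)\ge\delta v_F(q_\delta)/2$. Uniqueness implies $q_\delta\to q^*$ as $\delta\to0$. Taking $J$ constant gives $\liminf\operatorname{mmse}(f_j\mid\mathbf Y)\ge v_j(q^*)$.

*Upper bound on the error.* Let $N'=\lfloor(1-\varepsilon)N\rfloor$, let $q'$ be a minimizer at $(1-\varepsilon)\alpha$, and let $G=G_\delta(f_j)$. By (3) and (7),

$$\operatorname{mmse}(f_j\mid\mathbf Y_{N'},G)\le v_j(q')+o(1).$$

We now remove $G$. Since $I(G;\mathbf Y)\le I(G;\mathbf X)\le C\delta M$, some $l\in[N',N)$ satisfies

$$I(G;\mathbf y_{l+1}\mid\mathbf Y_l,\mathbf w_{l+1})\le C\delta/\varepsilon.$$

Put $g=\mathbb E[f_j\mid\mathbf Y_l,G]-\mathbb E[f_j\mid\mathbf Y_l]$ and $y=f_j(\mathbf w_{l+1})+\sqrt\gamma z_{l+1,j}$. The mean of $g(\mathbf w_{l+1})y$ is $\mathbb E\|g\|^2$. This mean becomes zero if $G$ and $\mathbf y_{l+1}$ are made conditionally independent given $(\mathbf Y_l,\mathbf w_{l+1})$. Both factors have bounded fourth moments under both laws, by Lemma 5. Pinsker's and Hölder's inequalities give $\mathbb E\|g\|^2\le C(\delta/\varepsilon)^{1/4}$. Thus

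$$\operatorname{mmse}(f_j\mid\mathbf Y)\le\operatorname{mmse}(f_j\mid\mathbf Y_l,G)+\mathbb E\|g\|^2\le v_j(q')+C(\delta/\varepsilon)^{1/4}+o(1).$$

Let $\delta\to0$ and then $\varepsilon\to0$, so that $q'\to q^*$. ∎

**Corollary 1** (Small side information does not help). *Under Definitions 1 and 2, suppose that $q^*$ is unique and $I(\mathbf X;J\mid\mathbf Y)=o(M)$. Then every probe satisfies $\liminf\operatorname{mmse}(F\mid\mathbf Y,J)\ge v_F(q^*)$. Moreover,*

$$\mathbb E\big\|\mathbb E[f_j\mid\mathbf Y,J]-\mathbb E[f_j\mid\mathbf Y]\big\|^2\to0.$$

*Proof.* The first claim follows from (8) as $\delta\to0$. The displayed quantity equals $\operatorname{mmse}(f_j\mid\mathbf Y)-\operatorname{mmse}(f_j\mid\mathbf Y,J)$, which tends to zero by Theorem 1 and the first claim. ∎

## IV. Reconstruction from the FedRF-TCA Message

### A. The Threshold and the Optimal Accuracy

The message does not depend on the order of the records, so an attacker outputs a list of guesses. For Fourier features and $\gamma\ge0$, define

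$$\alpha_c(\gamma)=\inf_{0<q<1}\ \frac{4c(q)}{\displaystyle\sum_{j=1}^2\log\frac{\gamma+v_j(0)}{\gamma+v_j(q)}}. \tag{9}$$

**Theorem 2** (Sharp reconstruction threshold). *Consider Definition 1 with Fourier features and fixed $\sigma,\gamma>0$. Suppose that $p^{r-2}\ll n\ll p^{r-1}/\log p$ for an integer $r\ge2$, and that $2N/(np)\to\alpha\in(0,\infty)$.*

*If $\alpha<\alpha_c(\gamma)$, the unique minimizer of $\Phi$ is $0$. If $\alpha>\alpha_c(\gamma)$, all minimizers are positive. Whenever the minimizer $q^*$ is unique, the following hold.*

*(i) Every possibly randomized list $\mathcal L(\mathbf Y)$ of at most $e^{o(p)}$ unit vectors satisfies*

$$\limsup\ \mathbb E\,\frac1n\sum_{i=1}^n\max_{\mathbf v\in\mathcal L}(\mathbf v^{\mathsf T}\mathbf x_i)^2\le q^*. \tag{10}$$

*(ii) A randomized estimator based on $\mathbf Y$ outputs $n$ unit vectors $\hat{\mathbf x}_i$ such that, with $\pi$ ranging over permutations,*

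$$\mathbb E\min_\pi\frac1n\sum_{i=1}^n\big|\hat{\mathbf x}_{\pi(i)}^{\mathsf T}\mathbf x_i-\sqrt{q^*}\big|\to0. \tag{11}$$

**Remark 3** (The accuracy jumps). For $r\ge3$ we have $\Phi(q)-\Phi(0)\ge q^2/4-Cq^3$. Positive minimizers therefore stay away from zero, and the optimal cosine jumps at $\alpha_c(\gamma)$.

*Proof of Theorem 2.* The statements about minimizers follow by comparing $\Phi(q)$ with $\Phi(0)$.

For (i), condition on the attacker's random seed. For each record, let $J$ specify the best list element $\mathbf v_i$ and the value $\hat t_i$ of $\mathbf v_i^{\mathsf T}\mathbf x_i$ rounded to precision $1/p$. The entropy of $J$ is $o(np)$. The estimate $\hat t_i\mathbf v_i$ has squared error $1-(\mathbf v_i^{\mathsf T}\mathbf x_i)^2+O(p^{-2})$. Corollary 1 with $F=\mathbf X/\sqrt n$ now gives (10).

The estimator in (ii) draws several posterior samples, matches their columns, and averages them. It is analyzed in Appendix D. ∎

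### B. Comparison with Counting Equations

Write $\alpha_0=\alpha_c(0)$. The value $\alpha=1$ corresponds to one equation per unknown.

**Corollary 2** (Small noise). *Keep the data, features and regime of Theorem 2.*

1. *As $\gamma\downarrow0$, we have $\alpha_c(\gamma)\downarrow\alpha_0\le1$. If $r\ge3$, then $\alpha_0=1$ for every $\sigma$. If $r=2$, then $\alpha_0<0.92$ for all sufficiently large $\sigma$.*
2. *If $\alpha<\alpha_0$, then (10) holds with right side $0$ whenever the noise coordinates in (1) are i.i.d. from any fixed law with finite variance and finite differential entropy.*
3. *If $\alpha>\alpha_0$, the noiseless message allows (11) with a positive cosine. If $\alpha>1$, it allows (11) with cosine $1$.*

Part 2 covers subtractively dithered rounding at any fixed step, which is equivalent to adding uniform noise.

*Proof.* 1) The ratio in (9) increases continuously with $\gamma$, which gives the limit. At $\gamma=0$, it tends to $1$ as $q\to1$. If $r\ge3$, then

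$$v_j(q)/v_j(0)\ge1-q^3\ge(1-q)e^q=e^{-2c(q)},$$

because $e^q\le1+q+q^2$ on $[0,1]$. Hence the ratio is at least $1$.

If $r=2$ and $\sigma\to\infty$, the two quotients $v_j(q)/v_j(0)$ tend to $1-q^2$ and $1-q^3$. At $q=1/2$, the ratio tends to $(2\log2-1)/\log(32/21)<0.92$.

2) Let $\widetilde{\mathbf Y}$ be the message with the given noise, and let $e$ be one noise coordinate. Give the attacker an independently noised Gaussian version $\mathbf Y$ as well, with the same frequencies. Writing $\mathsf h$ for differential entropy,

$$I(\mathbf X;\widetilde{\mathbf Y}\mid\mathbf Y)\le2N\eta(\gamma),\qquad \eta(\gamma)=\mathsf h(e-\sqrt\gamma z)-\mathsf h(e).$$

Entropy is upper semicontinuous under weak convergence with converging second moments, so $\eta(\gamma)\to0$ as $\gamma\to0$.

For every $\gamma>0$, we have $\Phi(q)-\Phi(0)\ge\theta q^2$ with $\theta=(1-\alpha/\alpha_0)/4$. Apply (8) to $F=\mathbf X/\sqrt n$, with $J$ consisting of $\widetilde{\mathbf Y}$ and the side information used for (10). The left side of (10) is then at most $\delta/(8\theta)+2\alpha\eta(\gamma)/\delta$. Let $\gamma\to0$ and then $\delta\to0$.

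3) The attacker can add noise and can discard a small fraction of the features to make the minimizer unique. The first claim thus follows from Theorem 2.

Suppose now that $\alpha>1$. Then $\Phi(1-\gamma)-\Phi(0)=\frac{\alpha-1}2\log\gamma+O(1)\to-\infty$ as $\gamma\to0$. On each interval $[0,1-\varepsilon]$, the difference $\Phi(q)-\Phi(0)$ stays bounded below. Hence the minimizers tend to $1$, locally uniformly in $\alpha>1$. Let $\gamma\to0$ sufficiently slowly with $p$. ∎

## V. Conclusion and Perspectives

For uniform spherical data and a fixed positive noise level, one scalar minimization determines how much an averaged Fourier message reveals. For batches larger than the dimension, counting equations locates the small-noise threshold exactly. For smaller batches and wide kernels, it overstates the safe message length.

Our impossibility results need some noise or rounding, and we do not prove them for infinite-precision messages. They concern reconstruction from one message and do not give membership privacy. Our estimator uses posterior sampling, and we do not claim that it is efficient. For Fourier features, the boundary scalings $n\asymp p^k$ with integer $k\ge1$ are not covered. Anisotropic data and repeated training rounds are further open directions.

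## Appendix A. Useful Lemmas

**Lemma 3** (Second-order Poincaré inequality, [24, Theorem 2.2]). *Let $\mathbf w$ be standard Gaussian and $g\in C^2$. Suppose that $g(\mathbf w)$ has mean zero, variance $v>0$ and a finite fourth moment. Put $\Theta=(\mathbb E\|\nabla g\|^4\,\mathbb E\|\nabla^2g\|_2^4)^{1/4}$. Then the total variation distance from $g(\mathbf w)$ to $\mathcal N(0,v)$ is at most $2\sqrt5\,\Theta/v$.*

We also have $|\mathbb Ee^{\mathrm ig}-e^{-v/2}|\le v$. Combining the two bounds gives, for all $v\ge0$,

$$|\mathbb Ee^{\mathrm ig(\mathbf w)}-e^{-v/2}|\le C\sqrt\Theta. \tag{12}$$

**Lemma 4** (Restricted isometry, [25, Theorem 5.65]). *Fix $\varepsilon\in(0,1)$ and suppose that $L\log(2n)=o(p)$. With probability $1-e^{-\Omega(p)}$, every submatrix $\mathbf X_A$ with at most $L$ columns satisfies $\|\mathbf X_A^{\mathsf T}\mathbf X_A-\mathbf I\|_2\le\varepsilon$.*

**Lemma 5** (Moments). *Uniformly in $\mathbf w$, with expectation over $\mathbf X$,*

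$$\mathbb E|f_j(\mathbf w)|^4+\mathbb E\|\nabla f_j(\mathbf w)\|^4\le C,\qquad \mathbb E\|\nabla^2f_j(\mathbf w)\|_2^4\le C(1/n+1/p).$$

*Every probe satisfies $\mathbb E\|F\|^4\le C$.*

*Proof.* A sum of $n$ independent, centered, bounded Hilbert-valued variables has fourth moment $O(n^2)$. Together with $\|\mathbf X/\sqrt n\|=1$, this proves every claim except the Hessian bound.

Write $\nabla^2f_j=n^{-1/2}\sum_i\mathbf B_i$, where $\mathbf B_i$ is the centered version of $\phi_j''(\mathbf w^{\mathsf T}\mathbf x_i)\mathbf x_i\mathbf x_i^{\mathsf T}$. Then $\|\mathbf B_i\|\le C$ and $\mathbb E\mathbf B_i^2\preceq C\mathbf I/p$. Since $\operatorname{tr}[(\mathbf B_1\mathbf B_2)^2]\le\operatorname{tr}[\mathbf B_1^2\mathbf B_2^2]$,

$$\mathbb E\operatorname{tr}\Big[\Big(\sum_i\mathbf B_i\Big)^4\Big]\le n\,\mathbb E\operatorname{tr}[\mathbf B_1^4]+3n^2\operatorname{tr}[(\mathbb E\mathbf B_1^2)^2]\le C(n+n^2/p).\qquad∎$$

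**Lemma 6** (Posterior distances concentrate). *Let $\mathcal O$ consist of $\mathbf Y_l$, with $l=O(M)$, and finitely many probe channels with bounded parameters, one of which is $G_s(F)$. The case $n=1$, $l=0$ is also allowed. Put $\hat F=\mathbb E[F\mid\mathcal O]$ and $m(s)=\mathbb E\|F-\hat F\|^2$. Let $F'$ be the value of $F$ at a posterior sample. Then*

$$\mathbb E\big|\|F-\hat F\|^2-m(s)\big|+\mathbb E\big|\|F-F'\|^2-2m(s)\big| \tag{13}$$

*tends to zero in $L^1(\mathrm ds)$ on bounded intervals, uniformly in the other parameters.*

*Proof.* Given the frequencies, the observations form a single channel $E(\mathbf X)+Z$. Here $E$ stacks the scaled probes and the numbers $f_j(\mathbf w_a)/\sqrt\gamma$. Lemma 5 gives $\mathbb E\|E\|^4\le CM^2$. The information density is

$$\imath=-\log\int\exp\Big(-\tfrac12\|E(\mathbf X)-E(\mathbf X')\|^2-\langle Z,E(\mathbf X)-E(\mathbf X')\rangle\Big)\,\mathrm d\mathbb P(\mathbf X').$$

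We bound its gradients in the independent variables $Z$, $\mathbf w_a$ and $\mathbf x_i$. Write $\hat E=\mathbb E[E\mid\mathcal O]$.

- The gradient in $Z$ is $E-\hat E$. Its second moment is $O(M)$.
- The gradient in $\mathbf w_a$ is the posterior average of $\gamma^{-1/2}\sum_jz'_{aj}\nabla(f_j-f_j')(\mathbf w_a)$. Here $\mathbf z_a'$ is the noise that $\mathbf X'$ would need to produce $\mathbf y_a$, so it is standard Gaussian. Each of $\mathbf X$ and $\mathbf X'$ is marginally independent of $\mathbf w_a$. By Lemma 5, the second moment is $O(1)$.
- The gradient in $\mathbf x_i$ is $D_i^*(E-\hat E+Z)$, where $D_i$ is the derivative of $E$ in $\mathbf x_i$. For the frequency matrix $\mathbf W$, we have $\sum_i\|D_i\|_2^2\le C(M+\|\mathbf W\|_2^2)$ and $\mathbb E\|\mathbf W\|_2^4\le CM^2$. Also $\sum_i\mathbb E\|D_i^*Z\|^2\le CpM$. These gradients therefore have total second moment $O(M^2)$.

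The Poincaré constant is $1$ for Gaussian measure and $1/(p-1)$ for the sphere. Hence $\operatorname{Var}\imath\le C(M+M^2/p)=o(M^2)$.

Add a channel $G=G_\delta(F)$ with noise $Z'$, and let $\Delta\imath$ be the increase in information density. The variance bound and (3) give

$$\Delta\imath/M\ge\tfrac\delta2m(s+\delta)-o_{\mathbb P}(1).$$

Let $Q$ be the conditional law of $\sqrt{M\delta}\,\hat F+Z'$ given $\mathcal O$. Then

$$\Delta\imath=\frac{M\delta}2\|F-\hat F\|^2+\sqrt{M\delta}\,\langle Z',F-\hat F\rangle+\log\frac{\mathrm dQ}{\mathrm d\mathbb P_{G\mid\mathcal O}}(G).$$

By Markov's inequality, the last term exceeds $\theta$ with probability at most $e^{-\theta}$. Consequently $\|F-\hat F\|^2\ge m(s+\delta)-o_{\mathbb P}(1)$.

Since this variable has mean $m(s)$, the first term of (13) is at most $2(m(s)-m(s+\delta))+o(1)$. Its integral is at most $C\delta+o(1)$, and $\delta$ is arbitrary.

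For the second term, expand $F-F'=(F-\hat F)-(F'-\hat F)$. The inner product of the two parts has second moment $\mathbb E\|\Gamma_s\|^2$, whose integral is $O(1/M)$ by (2). ∎

The last lemma is a Hopf-type formula. Its lower bound uses a monotone difference scheme, as in [26].

**Lemma 7** (Hamilton–Jacobi limit). *Let $h$ be concave, coordinatewise nondecreasing and $C^1$ on $[0,B]^d$. Let $c:[0,1)\to\mathbb R$ and $\mathbf v:[0,1)\to[0,B]^d$ be continuous, with $c(q)\to\infty$ as $q\to1$. Define*

$$U(t,\mathbf s)=\min_q\big[c(q)+\tfrac12\mathbf s^{\mathsf T}\mathbf v(q)+t\,h(\mathbf v(q))\big].$$

*Let $u_p$ be uniformly Lipschitz on $[0,\infty)^{1+d}$ and concave in each $s_j$, with $2\nabla_{\mathbf s}u_p\in[0,B]^d$. Suppose that $u_p(0,\cdot)\to U(0,\cdot)$ and that $\partial_tu_p-h(2\nabla_{\mathbf s}u_p)\to0$ in $L^1$ on bounded sets. Then $u_p\to U$ locally uniformly.*

*Proof.* Let $u$ be a subsequential locally uniform limit.

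*Upper bound.* Fix $q$ and $T$, and put $\mathbf b=\nabla h(\mathbf v(q))\ge0$. By concavity of $h$, the derivative of $u_p(t,\mathbf s+2(T-t)\mathbf b)$ in $t$ is at most $h(\mathbf v(q))-\mathbf b^{\mathsf T}\mathbf v(q)$, up to an error that vanishes in $L^1$. Integrate over $t\in[0,T]$, average over a small cube in $\mathbf s$, pass to the limit and shrink the cube. This gives

$$u(T,\mathbf s)\le U(0,\mathbf s+2T\mathbf b)+T\big(h(\mathbf v(q))-\mathbf b^{\mathsf T}\mathbf v(q)\big)\le c(q)+\tfrac12\mathbf s^{\mathsf T}\mathbf v(q)+Th(\mathbf v(q)).$$

Thus $u\le U$.

*Lower bound.* Let $D_\delta u$ have coordinates $2(u(t,\mathbf s+\delta\mathbf e_j)-u(t,\mathbf s))/\delta$. Concavity gives $2\nabla_{\mathbf s}u_p\ge D_\delta u_p$. The same averaging shows that $\partial_tu\ge h(D_\delta u)$ for every $\mathbf s$ and almost every $t$.

The function $U$ satisfies $\partial_tU=h(2\nabla_{\mathbf s}U)$ wherever it is differentiable. Let $U^\varepsilon$ be a smooth average of its translates in $\mathbf s$ over $[0,\varepsilon]^d$. By Jensen's inequality,

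$$\partial_tU^\varepsilon\le h(2\nabla_{\mathbf s}U^\varepsilon)\le h(D_\delta U^\varepsilon)+\eta,\qquad \eta=C\delta/\varepsilon.$$

Put $w=U^\varepsilon-u$ and $\bar w(t)=\sup_{\mathbf s}w(t,\mathbf s)$. This supremum is finite, and $\bar w(0)\le C\varepsilon$. Since $h$ is nondecreasing and Lipschitz, $\partial_tw\le K(\bar w-w)+\eta$ with $K=C/\delta$. Therefore

$$e^{Kt}\bar w(t)\le\bar w(0)+\int_0^te^{Kt'}\big(K\bar w(t')+\eta\big)\,\mathrm dt'.$$

The function $\bar w(0)+\eta t$ satisfies this relation with equality, so Grönwall's lemma gives $\bar w(t)\le\bar w(0)+\eta t$. Let $\delta\to0$ and then $\varepsilon\to0$ to obtain $U\le u$. ∎

## Appendix B. Proof of Lemma 1

*Step 1: Removing low degrees.* By (5), the channels are equivalent to $G_\lambda(\mathbf X/\sqrt n)$ and $G_{b_k^{(p)}}(S_k/\sqrt n)$ for $k\ge1$, where $b^{(p)}\to b$ in $\ell^1$. By (3), an $\ell^1$ change of size $\varepsilon$ changes the normalized information by at most $\varepsilon/2$. We may thus assume that $b^{(p)}=b$ has finite support.

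If $k<r$ and $b_k>0$, Definition 2 shows that this channel has dimension $D\le p^k=o(M)$. It carries at most $\frac D2\log(1+Mb_k/D)=o(M)$ information and can be deleted.

Put $\Psi=(\sqrt{b_k}\Psi_k)_{k\ge r}$, $\xi_p=\sum_{k\ge r}b_kP_k$ and $\xi(t)=\sum_{k\ge r}b_kt^k$. The remaining observations $\mathcal O$ are

$$\mathbf u_i=\sqrt{p\lambda}\,\mathbf x_i+\mathbf z_i\quad(i\le n),\qquad G=\sqrt p\sum_i\Psi(\mathbf x_i)+Z.$$

Let $I_n$ be their mutual information with $\mathbf X$.

*Step 2: One record.* This step is the known rank-one formula [16], [17], for a mixture of degrees. Define

$$a_p(t,s)=\frac1pI\big(\mathbf x;\sqrt{ps}\,\mathbf x+\mathbf z,\sqrt{pt}\,\Psi(\mathbf x)+Z\big).$$

We first find $a_p(0,s)$. Write a vector with law $\mathcal N(0,\mathbf I/p)$ as $R\mathbf x$. Its linear channel carries $\frac p2\log(1+s)$ information. The part about $R$ is at most $ps\operatorname{Var}(R)/2=O(1)$, and the rest is $p\,\mathbb Ea_p(0,sR^2)$. Since $a_p$ is uniformly Lipschitz,

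$$a_p(0,s)\to\tfrac12\log(1+s)=\min_q\big[c(q)+\tfrac s2(1-q)\big].$$

By (2), $\partial_ta_p=\frac12(\xi(1)-\mathbb E\xi_p(\mathbf x^{\mathsf T}\mathbf x'))$ for a posterior sample $\mathbf x'$. Lemma 6 shows that $\mathbf x^{\mathsf T}\mathbf x'=1-\|\mathbf x-\mathbf x'\|^2/2$ concentrates at $1-2\partial_sa_p$, on average over $s$. Apply Lemma 7 with the concave nondecreasing function $v\mapsto\frac12(\xi(1)-\xi(1-v))$ on $[0,1]$. It gives

$$\frac{I_1}p\to\min_q\Big[c(q)+\frac\lambda2(1-q)+\frac{\xi(1)-\xi(q)}2\Big].$$

Independence of the records gives

$$I_n\le\sum_iI(\mathbf x_i;\mathcal O\mid(\mathbf x_l)_{l\ne i})=nI_1.$$

It remains to prove $I_n\ge n(I_1-o(p))$.

*Step 3: A uniform bound on interference.* Fix $\varepsilon\in(0,1)$. We claim that, with probability $1-e^{-\Omega(p)}$, there is a set $V$ of unit vectors with the following properties. It depends only on $\mathbf X$, it satisfies $\log|V|=o(p)$, and for every unit $\mathbf x$,

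$$\lambda\mathbf x^{\mathsf T}\mathbf x_1+\sum_i\xi_p(\mathbf x^{\mathsf T}\mathbf x_i)\le\max_{\mathbf v\in V}\big[\lambda\mathbf x^{\mathsf T}\mathbf v+\xi_p(\mathbf x^{\mathsf T}\mathbf v)\big]+C\varepsilon. \tag{14}$$

Write $t_i=\mathbf x^{\mathsf T}\mathbf x_i$. We separate small and large inner products, as is customary for empirical moments [27].

Suppose first that $r\ge3$. Put $\tau=p^{-2/5}$ and $g(t)=\xi_p(t)\chi(t/\tau)$. Here $\chi:\mathbb R\to[0,1]$ is 1-Lipschitz, equals one on $[-1,1]$, and vanishes outside $[-2,2]$. For fixed $\mathbf x$, (4) and $\mathbb E\xi_p(t_i)=0$ give

$$|g|\le C\tau^3,\qquad \mathbb Eg(t_i)^2\le Cp^{-r},\qquad |\mathbb Eg(t_i)|\le Ce^{-p\tau^2/2}.$$

Bernstein's inequality bounds $\mathbb P(|\sum_ig(t_i)|>\varepsilon/2)$ by

$$2\exp\big(-C^{-1}\min\{\varepsilon^2p^r/n,\ \varepsilon p^{6/5}\}\big).$$

Both terms in the minimum are much larger than $p\log p$. The sum is $Cn/\tau$-Lipschitz in $\mathbf x$, and a net of mesh $\tau/(np)$ has $e^{O(p\log p)}$ points. Hence $\sup_{\mathbf x}|\sum_ig(t_i)|\le\varepsilon$ with the required probability.

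Apply Lemma 4 with $L=\lceil4/\tau^2\rceil$. Fewer than $L$ indices can satisfy $|t_i|>\tau$, since otherwise $4\le L\tau^2\le1+\varepsilon$. Let $A$ consist of these indices and the index $1$.

If $r=2$, take instead $L=n$ and $A=\{1,\dots,n\}$. In both cases $L\log p=o(p)$, and by (4) the left side of (14) is at most

$$\lambda|t_1|+\sum_{i\in A}\xi(|t_i|)+CL/p+\varepsilon\le\lambda\rho+\xi(\rho)+2\varepsilon,\qquad \rho=\Big(\sum_{i\in A}t_i^2\Big)^{1/2}.$$

We used $\sum_{i\in A}|t_i|^k\le\rho^k$ for $k\ge2$.

Let $\Pi_A$ project onto the span of $\mathbf X_A$. Lemma 4 gives $\rho\le(1+\varepsilon)\|\Pi_A\mathbf x\|$. Take $V$ to be the union of $\varepsilon$-nets of the unit spheres of all spans of at most $L$ columns. Some $\mathbf v\in V$ has $\mathbf x^{\mathsf T}\mathbf v$ within $\varepsilon$ of $\|\Pi_A\mathbf x\|$, and $\log|V|=O(L\log(3n/\varepsilon))=o(p)$. This proves (14).

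*Step 4: Decoding one record.* Define

$$T(\mathbf x)=\sqrt{p\lambda}\,\mathbf x^{\mathsf T}\mathbf u_1+\sqrt p\,\langle\Psi(\mathbf x),G\rangle,\qquad H(\mathbf x)=\sqrt\lambda\,\mathbf x^{\mathsf T}\mathbf z_1+\langle\Psi(\mathbf x),Z\rangle.$$

The Gaussian field $H$ is rotation invariant and independent of $\mathbf X$. The difference $T-\sqrt pH$ is $p$ times the left side of (14).

Let $\mathrm d\mathbf x$ be the uniform probability measure. Use the density proportional to $e^T$ as a trial posterior for $\mathbf x_1$. Independence of the records and nonnegativity of relative entropy give

$$\frac{I_n}n\ge I(\mathbf x_1;\mathcal O)\ge p(\lambda+\xi(1))-\mathbb E\log\int e^{T(\mathbf x)}\,\mathrm d\mathbf x. \tag{15}$$

For one record, this trial posterior is exact. Thus $I_1=p(\lambda+\xi(1))-\mathbb E\mathcal F(\mathbf v)$ for any fixed unit $\mathbf v$, where

$$\mathcal F(\mathbf v)=\log\int\exp\big(p\lambda\mathbf x^{\mathsf T}\mathbf v+p\xi_p(\mathbf x^{\mathsf T}\mathbf v)+\sqrt pH(\mathbf x)\big)\,\mathrm d\mathbf x.$$

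On the event (14),

$$\log\int e^T\,\mathrm d\mathbf x\le C\varepsilon p+\log|V|+\max_{\mathbf v\in V}\mathcal F(\mathbf v).$$

Each $\mathcal F(\mathbf v)$ is $C\sqrt p$-Lipschitz in the Gaussian noise. Given $\mathbf X$, the expected maximum therefore exceeds the common mean by at most $C\sqrt{p\log|V|}=o(p)$.

The complementary event contributes at most $Cnp\,e^{-\Omega(p)}$. Substituting in (15) gives $I_n/n\ge I_1-C\varepsilon p-o(p)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

## Appendix C. Proof of Lemma 2

Let $\mathcal O$ be the observations at $(l,\mathbf s)$. Put $\hat f_j=\mathbb E[f_j\mid\mathcal O]$ and $m_j=\operatorname{mmse}(f_j\mid\mathcal O)$. By (2), $2\nabla_{\mathbf s}u_p$ interpolates between the vectors $\mathbf m$ at $l$ and $l+1$. These vectors decrease with $l$, so replacing $2\nabla_{\mathbf s}u_p$ by $\mathbf m$ costs $O(1/M)$ in $L^1$.

Let $\mathbf w$ be the next frequency. Let $\nu$ be the conditional law of $\mathbf g=(f_j(\mathbf w)-\hat f_j(\mathbf w))_j$ given $(\mathcal O,\mathbf w)$. For $l/M<t<(l+1)/M$,

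$$\partial_tu_p=\mathbb E\,\mathcal J(\nu),\qquad \mathcal J(\nu)=I(\mathbf g;\mathbf g+\sqrt\gamma\mathbf z)\ \text{ for }\mathbf g\sim\nu.$$

The Gaussian maximum entropy bound and Jensen's inequality give $0\le\partial_tu_p\le h(\mathbf m)$. In particular, the functions $u_p$ are uniformly Lipschitz.

By Lemma 6, the quantities (13) for $F=f_j$ tend to zero in measure over $(t,\mathbf s)$. It therefore suffices to prove $\liminf\partial_tu_p\ge h(\mathbf m^\infty)$ along any sequence of parameters on which they vanish and $\mathbf m\to\mathbf m^\infty$.

Fix $\boldsymbol\zeta\in\mathbb R^d$ and take a posterior sample $\mathbf X'$. Conditionally on $(\mathbf X,\mathbf X',\mathcal O)$, apply (12) in $\mathbf w$ to

$$\sum_j\zeta_j(f_j-\hat f_j)\qquad\text{and}\qquad\sum_j\zeta_j(f_j-f_j').$$

The dependence between $\mathbf X$ and $\mathbf X'$ causes no difficulty. Each has the prior law, so Lemma 5 applies to $f_j$ and $f_j'$. It applies to $\hat f_j$ by Jensen's inequality. The triangle and Hölder inequalities then give $\mathbb E\sqrt\Theta\to0$ in both applications.

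When $d=2$, the two components are orthogonal by parity. The characteristic function $\hat\nu$ therefore satisfies

$$\mathbb E\hat\nu(\boldsymbol\zeta)=\mathbb Ee^{-\frac12\sum_j\zeta_j^2\|f_j-\hat f_j\|^2}+o(1)\to e^{-\frac12\sum_j\zeta_j^2m_j^\infty},$$

$$\mathbb E|\hat\nu(\boldsymbol\zeta)|^2=\mathbb Ee^{-\frac12\sum_j\zeta_j^2\|f_j-f_j'\|^2}+o(1)\to e^{-\sum_j\zeta_j^2m_j^\infty}.$$

Hence $\hat\nu(\boldsymbol\zeta)$ converges in $L^2$ to the Gaussian characteristic function, for every $\boldsymbol\zeta$. It follows that $\nu\to\mathcal N(0,\operatorname{diag}\mathbf m^\infty)$ weakly in probability. Mutual information is weakly lower semicontinuous, so Fatou's lemma gives $\liminf\mathbb E\mathcal J(\nu)\ge h(\mathbf m^\infty)$. ∎

## Appendix D. Proof of Theorem 2(ii)

Write $q=q^*$. If $q=0$, independent random guesses suffice, so assume $q>0$.

Fix an even $k\ge3r$, and let $l\in\{k,k+1,k+2\}$. Splitting at $|t|=p^{-2/5}$ in (4) gives, uniformly on $[-1,1]$,

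$$|P_l(t)-t^l|\le o(1)\,(t^k+1/n). \tag{16}$$

Also by (4), $\mathbb E\sum_{i,j}|P_l(\mathbf x_i^{\mathsf T}\mathbf x_j)|\le2n$ for large $p$. By Cauchy–Schwarz, every random vector $D$ satisfies

$$\mathbb E\sum_i|\langle\Psi_l(\mathbf x_i),D\rangle|\le\big(2n\,\mathbb E\|D\|^2\big)^{1/2}. \tag{17}$$

Put $\hat S_l=\mathbb E[S_l\mid\mathbf Y]$. Fourier features contain every degree, so (5) and Corollary 1 imply

$$\mathbb E\|\mathbb E[S_l\mid\mathbf Y,J]-\hat S_l\|^2=o(n)\quad\text{whenever } I(\mathbf X;J\mid\mathbf Y)=o(M). \tag{18}$$

*Step 1: A sample with weak labels.* By (3) and (7), we can choose $\lambda\to0$ so slowly that $J=G_\lambda(\mathbf X/\sqrt n)$ satisfies

$$\operatorname{mmse}(\mathbf X/\sqrt n\mid\mathbf Y,J)\le1-q+o(1).$$

Since $I(\mathbf X;J\mid\mathbf Y)=o(M)$, Corollary 1 gives the reverse inequality.

Draw $\mathbf X''$ from the posterior given $(\mathbf Y,J)$, and put $t_j=\mathbf x_1^{\mathsf T}\mathbf x_j''$. Exchangeability of the records gives $\mathbb Et_1\to q$. Corollary 1 for $S_k/\sqrt n$ gives

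$$\mathbb E\sum_jP_k(t_j)=\frac1n\mathbb E\|\mathbb E[S_k\mid\mathbf Y,J]\|^2\le q^k+o(1).$$

By (16) and the strict convexity of $t^k$, we obtain $t_1\to q$ in probability and $\mathbb E\sum_{j\ne1}t_j^k\to0$. Thus $\sum_jP_l(t_j)\to q^l$ in $L^1$ for all three values of $l$.

Take the conditional expectation given $(\mathbf X,\mathbf Y,J)$, and then use (17) and (18). This yields

$$\langle\Psi_l(\mathbf x_1),\hat S_l\rangle\to q^l\quad\text{in }L^1. \tag{19}$$

*Step 2: Removing the labels.* Draw $\mathbf X'$ from the posterior given $\mathbf Y$ alone, and let $S_l'$ be its harmonic sum. Let $a_i\in\{\pm1\}$ be the sign of $\langle\Psi_l(\mathbf x_i),S_l'-\hat S_l\rangle$. Then $I(\mathbf X';\mathbf X,\mathbf a\mid\mathbf Y)\le n\log2=o(M)$.

Apply (18) with $\mathbf X'$ as the signal and $(\mathbf X,\mathbf a)$ as side information. With (17), it gives

$$\mathbb E\sum_i|\langle\Psi_l(\mathbf x_i),S_l'-\hat S_l\rangle|=\mathbb E\sum_ia_i\big\langle\Psi_l(\mathbf x_i),\mathbb E[S_l'\mid\mathbf Y,\mathbf X,\mathbf a]-\hat S_l\big\rangle=o(n).$$

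Now put $t_j=\mathbf x_1^{\mathsf T}\mathbf x_j'$. By (16) and (19), $\sum_jt_j^l\to q^l$ in $L^1$ for $l=k,k+1,k+2$. In particular,

$$\sum_jt_j^k(t_j-q)^2\to0,\qquad \sum_jt_j^k\to q^k.$$

Therefore, with probability tending to one, exactly one $t_j$ is $q+o(1)$ and all the others are uniformly $o(1)$.

*Step 3: Matching and averaging.* Fix $K\ge2$, and draw $K$ independent posterior samples given $\mathbf Y$. Together with $\mathbf X$, they form an exchangeable family of matrices.

The *partner* of a column in another matrix is the column with which it has the largest inner product. Call a column *regular* if the conclusion of Step 2 holds for it in each of the other matrices, with a tolerance tending slowly to zero. The expected number of irregular columns is $o(n)$. By Lemma 4, with high probability each column is the partner of only $O(Kq^{-2})$ regular columns. Hence $\mathbf x_1$ and its partners $\mathbf x^{(1)},\dots,\mathbf x^{(K)}$ are all regular with probability tending to one.

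For $a\ne b$, let $\chi_{ab}$ be the indicator that $\mathbf x^{(a)\mathsf T}\mathbf x^{(b)}>q/2$. Its mean $\theta_p$ does not depend on $a$, $b$ or $K$. By regularity, the squared cosine between $\mathbf x_1$ and $\sum_a\mathbf x^{(a)}$ is

$$\frac{K^2q^2}{K+q\sum_{a\ne b}\chi_{ab}}+o_{\mathbb P}(1).$$

The normalized sum belongs to a list of at most $n^K$ vectors computed from the posterior samples. By (10) and Jensen's inequality,

$$\frac{q^2}{1/K+q\theta_p}\le q+o(1).$$

This holds for every $K$, so $\theta_p\to1$. The partners of $\mathbf x_1$ are thus partners of each other with probability tending to one.

The estimator takes each column of the first sample, adds its partners from the other $K-1$ samples, and normalizes the sum. Distinct regular records cannot share a regular partner. Hence all but $o_{\mathbb P}(n)$ records are matched to distinct outputs, with cosine

$$\frac q{\sqrt{1/K+(1-1/K)q}}+o(1).$$

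Extend this matching to a permutation. Letting $K\to\infty$ sufficiently slowly proves (11). ∎
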